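\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mypara}[1]{\medskip\noindent{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tinf}{t_{\infty}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Var}{Var}

\title{\bf The Price of Composition in Inferential Privacy for Time-Series Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitive time series are usually queried more than once, but inferential guarantees such as Pufferfish privacy need not survive repeated releases. Song and Chaudhuri showed that the Markov Quilt Mechanism composes linearly on Markov chains. We ask how accurate \emph{any} mechanism with this property can be.

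For every finite stationary ergodic chain and every $K\ge2$, we determine up to an absolute constant the least error with which counting queries can be answered if each answer is $\epsilon$-Pufferfish private and $K$ answers compose linearly. The error is $1/\epsilon$ times a mixing time, and which mixing time depends on $K$. Two releases require the total variation mixing time, and unlimited releases require the uniform mixing time. A single release, on a reversible chain and for small $\epsilon$, requires only the relaxation time. Both gaps can be arbitrarily large. The lower bounds assume nothing about the form of the mechanism. They imply that no linearly composing mechanism improves on the Markov Quilt Mechanism by more than a factor $O(\log(1/\epsilon))$, on any such chain.
\end{abstract}

\section{Introduction}

Wearable sensors, smart meters and phones record long time series about one person or one household. Analysts want aggregates of these series, such as the number of hours spent in some activity, while the subject wants the state at each moment to stay hidden. Differential privacy~\cite{DMNS06} for single entries does not by itself ensure this, because an entry can be guessed from its neighbors. Pufferfish privacy~\cite{KM14} limits such guesses directly: it bounds how much a release can change the odds that an adversary, who models the series as a Markov chain, assigns to the state at any time.

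The weakness of Pufferfish is that two safe releases can be unsafe together. Song and Chaudhuri~\cite{SC17} proved that the Markov Quilt Mechanism (MQM) of~\cite{SWC17} avoids this problem on Markov chains, since the privacy parameters of its runs add up. This gives one accuracy at which linear composition is possible. It leaves open whether a very different mechanism could compose equally well with far less error. A Pufferfish mechanism has options that MQM does not use. It can hide behind the randomness of the data, or bias its answer to cancel the trace that a rare state leaves in a count.

In this paper, we show that these options can help a great deal for one release, and that composition takes them away. Suppose that each release is $\epsilon$-Pufferfish private and that up to $K$ releases must compose linearly. We show that the optimal error for counting queries on a long chain is as follows, up to absolute constants.
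\begin{center}
\begin{tabular}{lll}
\hline
Number of releases & Optimal error & Time scale\\
\hline
$K=1$ & $\trel/\epsilon$ & relaxation time\\
$2\le K\le 1/\epsilon$ & $\tmix/\epsilon$ & total variation mixing time\\
$K=\infty$ & $\tinf/\epsilon$ & uniform mixing time\\
\hline
\end{tabular}
\end{center}
The last two rows are cases of one formula. It holds for every $K\ge 2$, every stationary ergodic chain, and every $\epsilon$ below an absolute constant. The first row holds for every reversible chain once $\epsilon$ is below a threshold that depends on the chain.

Our main contribution is the lower bounds, which apply to all mechanisms. For \emph{two releases}, we show that an adversary can remove the bias of any accurate mechanism by subtracting the answers to two random queries. For \emph{many releases}, we show that the adversary can remove the mechanism's choice of noise as well, and simulate randomized response at a constant number of releases per response. For \emph{one release}, we construct a mechanism that beats both bounds, which shows that they are caused by composition.

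\subsection{Related Work}

The failure of composition for general Pufferfish mechanisms was observed in~\cite{KM14}, and for Markov chains in~\cite{SC17}. The closest later work is by Bai et al.~\cite{BHGKM26}. They extend the positive result of~\cite{SC17} to all per-entry differentially private mechanisms, and prove that unlimited linear composition forces inequalities in the style of differential privacy. Those inequalities constrain the form of a mechanism, whereas we determine its error, and do so for each finite $K$. Blanc et al.~\cite{BPP25} derive differential privacy from composition axioms, for independent records and up to polynomial factors in the sample size.

Other results concern particular classes of mechanisms. The inferential leakage of differentially private mechanisms is studied in~\cite{GK16,CYXX17}, and our matching upper bound for $K\ge2$ uses a block version of the leakage recursion in~\cite{CYXX17}. Optimal local mechanisms for binary chains are given in~\cite{CGSSY22}, and~\cite{DV26} calibrates noise to mixing under a total variation notion of privacy. We know of no earlier lower bound in terms of mixing that covers all composable Pufferfish mechanisms.

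Several of our tools have precedents. Attacks by random subset queries go back to~\cite{DN03}. In differential privacy, \cite{BDKT12} reduces general mechanisms to oblivious ones by averaging over databases, and~\cite{NT23} proves lower bounds for unbiased mechanisms. Shifting the database would destroy a Markov prior, so we average over queries instead. We use the Bernoulli factory theorem of Nacu and Peres~\cite{NP05}. Lemma~\ref{lem:confine} is in the spirit of Hermon and Peres~\cite{HP18}, who characterize $L_2$ mixing of reversible chains by escape from small sets. The use of the data's own randomness as noise is from~\cite{BBGLT11}.

\section{Preliminaries}

\subsection{Time Series Data and Markov Chains}

The data is a Markov chain $X=(X_1,\dots,X_T)$ on $[k]$, $k\ge2$. Its transition matrix $P$ is irreducible and aperiodic, and it starts from the stationary distribution $\pi$. The time reversal is $P^*(a,b)=\pi(b)P(b,a)/\pi(a)$, and the chain is reversible if $P^*=P$.

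\begin{definition}[Mixing times]
The mixing time $\tmix$ is the least $t$ such that $Q^t(a,A)\le Q^t(b,A)+\frac12$ for both $Q\in\{P,P^*\}$, all states $a,b$ and all $A\subseteq[k]$. For $B\in[0,\infty]$, the \emph{mixing time at budget $B$}, written $\tau(B)$, is the least $t$ such that, for all the same $Q,a,b,A$,
\begin{equation}\label{eq:tau}
Q^t(a,A)\le \tfrac54\,Q^t(b,A)+\tfrac14e^{-B}.
\end{equation}
The uniform mixing time is $\tinf=\tau(\infty)$. For a reversible chain, the relaxation time is $\trel=1/(1-\lambda)$, where $\lambda$ is the largest modulus of an eigenvalue of $P$ other than $1$.
\end{definition}

Thus $\tau(B)$ asks for mixing in ratio, except on events rarer than about $e^{-B}$. The largest total variation distance between rows of $Q^t$ is submultiplicative in $t$~\cite{LP17}, so
\begin{equation}\label{eq:compare}
\tmix\le\tau(B)\le\min\{\tinf,\ (3+2B)\,\tmix\}.
\end{equation}
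The following reversible chains show that these time scales can be far apart.

\mypara{Example 1.} A queue length in $[k]$ goes up with probability $1/8$, goes down with probability $3/8$, and otherwise stays put; moves out of $[k]$ are suppressed. The nontrivial eigenvalues lie within $\sqrt3/4$ of $1/2$, so $\trel\le15$. Chains started at $1$ and at $k$ need $(k-1)/2$ steps to meet, so $\tmix\ge(k-1)/2$.

\mypara{Example 2.} A subject begins a rare activity with probability $p\le1/4$ per step and ends it with probability $1/2$ per step. The two rows of $P^t$ are at distance $(1/2-p)^t$, and the activity has stationary probability of order $p$. Hence $\tmix=1$, while $\tau(B)$ is of order $1+\min\{B,\log(1/p)\}$.

\subsection{The Pufferfish Privacy Framework}

We use the framework of~\cite{SWC17,SC17}, whose secrets are the events $X_i=a$.

\begin{definition}[Pufferfish Privacy]
A mechanism $M$ is $\epsilon$-Pufferfish private if
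$\Pr(M(X)\in O\mid X_i=a)\le e^{\epsilon}\Pr(M(X)\in O\mid X_i=b)$
for all times $i$, states $a,b$ and measurable sets $O$ of outputs.
\end{definition}

In general this is required for every chain in a class $\Theta$. We take $\Theta$ to consist of one known chain, which is the hardest case for a lower bound.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. The constant in $O_P(\cdot)$ depends on $P$ and on nothing else. Norms and inner products of functions on $[k]$ are taken with respect to $\pi$, and $\|\cdot\|=\|\cdot\|_2$. We write $\pi(f)$ for the mean of $f$, $\pi_{\min}=\min_a\pi(a)$, and $\Pi$ for the matrix whose rows all equal $\pi$.

\subsection{The Markov Quilt Mechanism}

The max-influence $e(X_Q\mid X_i)$ of $X_i$ on a set of nodes $X_Q$ is the largest logarithm of a ratio $\Pr(X_Q=x_Q\mid X_i=a)/\Pr(X_Q=x_Q\mid X_i=b)$. In these terms, $\tinf$ is the first distance at which the max-influence on a single node, in either direction, is at most $\log(5/4)$. A Markov Quilt for $X_i$ is a set $X_Q$ with at most one node on each side of $X_i$. It cuts out a segment $X_N$ containing $X_i$. MQM with exact max-influences answers a $1$-Lipschitz query by adding Laplace noise of scale
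\[
\sigma_{\mathrm{MQM}}=\max_i\ \min_{X_Q:\ e(X_Q\mid X_i)<\epsilon}\ \frac{|X_N|}{\epsilon-e(X_Q\mid X_i)} .
\]

\mypara{Previous Results on Composition}

\begin{theorem}[\cite{SC17}]\label{thm:sc}
On a Markov chain, the joint release of $K$ runs of MQM with parameters $\epsilon_1,\dots,\epsilon_K$ is $(\epsilon_1+\dots+\epsilon_K)$-Pufferfish private.
\end{theorem}

\section{Results}

\mypara{Setup:} A \emph{counting query} is a function $F(x)=\sum_{t=1}^T\one[x_t\in A_t]$, where the sets $A_t\subseteq[k]$ may be empty. A \emph{scheme} assigns to each counting query $F$ an arbitrary real-valued mechanism $M_F$, which may depend on $P$, $T$ and $\epsilon$. As in Theorem~\ref{thm:sc}, different runs use independent randomness and share no state. The error of a scheme is $\max_{F,x}\E|M_F(x)-F(x)|$.

\begin{definition}[Optimal error under composition]
Let $1\le K\le\infty$. A scheme is \emph{$(\epsilon,K)$-composable} if $(M_{F_1}(X),\dots,M_{F_j}(X))$ is $j\epsilon$-Pufferfish private for every finite $j\le K$ and all counting queries $F_1,\dots,F_j$. We define $\Err_K(\epsilon)$ as the supremum over $T$ of the infimum of the errors of such schemes.
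\end{definition}

Theorem~\ref{thm:sc} says that MQM is $(\epsilon,\infty)$-composable. Counting queries are $1$-Lipschitz, so our lower bounds also apply to schemes for all Lipschitz queries. They use accuracy only on trajectories $x$ of positive probability. All proofs are in the Appendix.

\subsection{Two Releases}

\begin{theorem}\label{thm:two}
For every chain and every $\epsilon\le1/4$, we have $\Err_2(\epsilon)\ge\tmix/(16\epsilon)$.
\end{theorem}

The adversary divides time into many windows, asks for a count over a random set of windows, and asks again with one target window added or removed. Each query alone is a uniformly random set, so the mechanism cannot tell which window is the target. Its bias is bounded, and therefore cannot be correlated with more than a few windows. For most targets, the difference of the two answers is then an almost unbiased estimate of the count in that window.

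\subsection{Many Releases}

\mypara{A Lower Bound for All Mechanisms}

Our main result strengthens Theorem~\ref{thm:two} as the total budget $K\epsilon$ grows.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every chain, every $\epsilon\le c$ and every $2\le K\le\infty$,
\[
\Err_K(\epsilon)\ \ge\ c\,\frac{\tau(K\epsilon)}{\epsilon}.
\]
\end{theorem}

To detect events of probability $e^{-K\epsilon}$, the adversary needs control of likelihoods, which an unbiased estimate with unknown noise does not give. We obtain this control from the characteristic function of the noise. At a low frequency, its argument acts as a second notion of bias, and this bias cancels by the same averaging. The argument is also an analytic function of the mean of a bounded observable, so a Bernoulli factory can turn it into a coin. A scheme with error $\alpha$ thus yields a coin whose heads probability is affine in the target count, with slope of order $1/\alpha$. A long run of heads would expose any state that can keep the chain in rare sets for much more than $\epsilon\alpha$ steps. If there is no such state, the chain mixes in the sense of~\eqref{eq:tau}.

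The bound is tight for every chain and every $K$.

\begin{theorem}\label{thm:upper}
For every chain, every $\epsilon>0$ and every $1\le K\le\infty$, adding Laplace noise of scale $12\,\tau(K\epsilon)/\epsilon$ is $(\epsilon,K)$-composable.
\end{theorem}

Hence $\Err_K(\epsilon)\asymp\tau(K\epsilon)/\epsilon$ for $K\ge2$ and $\epsilon\le c$. By~\eqref{eq:compare}, this is of order $\tmix/\epsilon$ when $K\le1/\epsilon$. In Example~2, the error per query grows by a factor of order $\log(1/p)$ between $K=2$ and $K=\infty$, although the budget per query stays the same. The characterization extends to any class $\Theta$ of stationary ergodic chains, with $\tau$ replaced by its supremum over $\Theta$: the lower bound applies to each member, and the proof of Theorem~\ref{thm:upper} allows any larger noise scale.

\mypara{MQM on Markov Chains}

\begin{corollary}\label{cor:mqm}
For every chain, every $T$ and every $\epsilon\le c$, we have $\sigma_{\mathrm{MQM}}\le C\log(1/\epsilon)\,\Err_\infty(\epsilon)$.
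\end{corollary}

So for fixed $\epsilon$, no mechanism satisfying the conclusion of Theorem~\ref{thm:sc} is more accurate than MQM on long chains by more than a constant factor, and the factor does not depend on the chain. In particular, the dependence of MQM on max-influence, which is sensitive to arbitrarily rare states, cannot be avoided.

\subsection{One Release}

Finally, we show that privacy alone does not force these lower bounds.

\begin{theorem}\label{thm:one}
There are absolute constants $c,C>0$ such that every reversible chain has an $\epsilon_0(P)>0$ with
\[
c\,\frac{\trel}{\epsilon}\ \le\ \Err_1(\epsilon)\ \le\ C\,\frac{\trel}{\epsilon}\qquad\text{for all }\epsilon\le\epsilon_0(P).
\]
\end{theorem}

The mechanism splits the query into a part on which no state has much influence and a remainder of small variance. It adds heavy-tailed noise to both. It then moves the noisy remainder by a random amount, chosen so that the remainder reveals nothing to first order. The movement is small in expectation on every trajectory, including atypical ones.

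In Example~1, for small $\epsilon$, any one counting query can be answered with error $O(1/\epsilon)$. As soon as two answers must compose, the error is $\Omega(k/\epsilon)$.

\section{Conclusion}

We have determined what linear sequential composition costs in accuracy for Pufferfish privacy on stationary Markov chains. The cost moves from the relaxation time to the mixing time at the second release, and on to the uniform mixing time as the total budget grows. The guarantee of~\cite{SC17} is therefore achieved by MQM at nearly the best possible accuracy. Our lower bounds let $T$ be large, and our one-release result needs reversibility and a small $\epsilon$. We have not determined the optimal error outside these conditions.

\begin{thebibliography}{99}

\bibitem{BHGKM26} J.~Bai, G.~He, X.~Gu, D.~Kifer, and K.~Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

\bibitem{BBGLT11} R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, and A.~Thakurta. Noiseless database privacy. In \emph{ASIACRYPT}, 2011.

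\bibitem{BDKT12} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar. Unconditional differentially private mechanisms for linear queries. In \emph{STOC}, 2012.

\bibitem{BPP25} G.~Blanc, W.~Pires, and T.~Pitassi. Differential privacy from axioms. arXiv:2511.21876, 2025.

\bibitem{B73} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1(1):19--42, 1973.

\bibitem{CYXX17} Y.~Cao, M.~Yoshikawa, Y.~Xiao, and L.~Xiong. Quantifying differential privacy in continuous data release under temporal correlations. arXiv:1711.11436, 2017.

\bibitem{CGSSY22} D.~Chakrabarti, J.~Gao, A.~Saraf, G.~Schoenebeck, and F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402, 2022.

\bibitem{DV26} F.~Deng and A.~N. Vidyashankar. Orbit privacy for Markov processes: Curvature, mixing, and adaptive release calibration. arXiv:2612.17871, 2026.

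\bibitem{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. In \emph{PODS}, 2003.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 2006.

\bibitem{GK16} A.~Ghosh and R.~Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508, 2016.

\bibitem{HP18} J.~Hermon and Y.~Peres. A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. \emph{Probab. Theory Related Fields}, 170:769--800, 2018.

\bibitem{KM14} D.~Kifer and A.~Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. \emph{ACM Trans. Database Syst.}, 39(1):3, 2014.

\bibitem{LP17} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.

\bibitem{NP05} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15(1A):93--115, 2005.

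\bibitem{NT23} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

\bibitem{SC17} S.~Song and K.~Chaudhuri. Composition properties of inferential privacy for time-series data. arXiv:1707.02702, 2017.

\bibitem{SWC17} S.~Song, Y.~Wang, and K.~Chaudhuri. Pufferfish privacy mechanisms for correlated data. In \emph{SIGMOD}, 2017.

\end{thebibliography}

\appendix
\section{Proofs of the Results}

\subsection{Proofs for Two and Many Releases}

Both lower bounds use the following queries. Let $H$ be a counting query on a window of fixed length. Take $T$ to be $R$ times that length, and let $H_r$ be the copy of $H$ on the $r$-th window. For $S\subseteq[R]$, the sum $F_S=\sum_{r\in S}H_r$ is a counting query, and we write $M_S$ for its mechanism. Given $r$, put $S^+=S\cup\{r\}$ and $S^-=S\setminus\{r\}$. For any function $\beta(S,x)$, put
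\[
\beta_r(x)=\E_S\big[\beta(S^+,x)-\beta(S^-,x)\big],\qquad S\text{ uniform}.
\]
By stationarity, every window has the same law, whatever $R$ and $r$ are. Reversing time preserves the counting queries and the secrets, so an argument for $P$ also applies to $P^*$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\alpha>\Err_2(\epsilon)$ and let $n=\tmix$. After reversing time if necessary, there are states $a,b$ whose rows in $P^{n-1}$ are at total variation distance more than $1/2$. This distance is nonincreasing in time, so for each $0\le t<n$ there is a set $A_t$ with $P^t(a,A_t)-P^t(b,A_t)>1/2$. Let $H(x_0,\dots,x_{n-1})=\sum_t\one[x_t\in A_t]$.

For a given $R$, take an $(\epsilon,2)$-composable scheme with error at most $\alpha$. Its bias $\beta(S,x)=\E M_S(x)-F_S(x)$ is at most $\alpha$ in absolute value. Choose $r$ by Lemma~\ref{lem:average}, and let $i$ be the first time in window $r$. Draw $S$ uniformly and set
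\[
\Delta=M_{S^+}(X)-M_{S^-}(X)-n/2 .
\]
Then $\E[\Delta\mid X]=H_r(X)-n/2+\beta_r(X)$ and $\E[|\Delta|\mid X]\le2\alpha+n/2$.

The variable $\Delta$ is $2\epsilon$-Pufferfish private. Its laws $\mu_a,\mu_b$ given $X_i=a$ and $X_i=b$ therefore satisfy $|\mu_a-\mu_b|\le\tanh(\epsilon)(\mu_a+\mu_b)$ as measures. Hence
\[
\frac n2-\frac{4\alpha}{\sqrt{R\pi_{\min}}}\ \le\ \E[\Delta\mid X_i=a]-\E[\Delta\mid X_i=b]\ \le\ \epsilon(4\alpha+n).
\]
Letting $R\to\infty$ and using $\epsilon\le1/4$ gives $\alpha\ge n/(16\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0$ be the integer in Lemma~\ref{lem:coin}, put $C_1=624C_0$, and assume $\epsilon\le1/C_1$. Fix $\alpha>\Err_K(\epsilon)$ and let $B=K\epsilon$. Theorem~\ref{thm:two} gives $\tmix\le16\epsilon\alpha$. If $B<10$, the result follows from~\eqref{eq:compare}. So let $B\ge10$, and put $n=\lceil C_1\epsilon\alpha\rceil$. We will verify the hypothesis of Lemma~\ref{lem:confine}. That lemma then gives
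\[
\tau(B)\le6n+19\tmix\le(6C_1+400)\,\epsilon\alpha,
\]
which is the theorem.

Fix a state $a$, a positive $\delta\ge e^{-6B}$, and sets $A_1,\dots,A_n$ with $\pi(A_t)\le\delta$. Index a window by $0,\dots,n$ and let $H(x_0,\dots,x_n)=\sum_{t=1}^n\one[x_t\in A_t]$. We must show that
\begin{equation}\label{eq:goal}
\Pr(H=n\mid X_0=a)\le8\sqrt\delta .
\end{equation}
We may assume $\delta\le1/64$. Put
\[
\omega=\frac1{4\alpha+2n},\qquad N=\Big\lceil\frac{\log(1/\delta)}{\log(1+\omega n)}\Big\rceil,\qquad J=8C_0N .
\]
Since $\log(1+\omega n)\ge\omega n/2$, we have $N\le(8\alpha/n+5)\log(1/\delta)\le13\log(1/\delta)/(C_1\epsilon)$. Therefore
\begin{equation}\label{eq:budget}
J\epsilon\le\tfrac16\log(1/\delta)\le B,
\end{equation}
and in particular $J\le K$.

\mypara{A coin.} For a given $R$, take an $(\epsilon,K)$-composable scheme with error at most $\alpha$. Define
\[
z(S,x)=\E\exp\big(\mathrm{i}\omega(M_S(x)-F_S(x))\big),\qquad\gamma(S,x)=\Arg z(S,x).
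\]
We have $|z-1|\le\omega\alpha\le1/4$, so $|\gamma|\le1/2$. Choose $r$ by applying Lemma~\ref{lem:average} to $\gamma$, and let $i$ be the first time in window $r$.

For fixed $S$ and $x$, two releases give one sample of $Y=\exp(\mathrm{i}\omega(M_{S^+}(x)-M_{S^-}(x)))$. Its mean $y$ satisfies $|y-1|\le\omega(2\alpha+n)=1/2$. The two runs are independent, so $y=e^{\mathrm{i}\omega H_r(x)}z(S^+,x)\overline{z(S^-,x)}$. Each of these three factors has argument at most $1/2$ in absolute value, and hence
\[
\Arg y=\omega H_r(x)+\gamma(S^+,x)-\gamma(S^-,x).
\]
Draw $S$ uniformly, and run the procedure of Lemma~\ref{lem:coin} on samples of $Y$ for this $S$. Given $X=x$, the result is heads with probability
\[
p(x)=\tfrac12\big(1+\omega H_r(x)+\gamma_r(x)\big).
\]

\mypara{A test.} Toss $N$ such coins, with a new $S$ for each. Accept if all are heads, but stop and reject if more than $4C_0N$ samples are needed. The test makes at most $J$ releases. By Lemma~\ref{lem:coin} and Markov's inequality, it is stopped with probability at most $2^N2^{-4N}$ for each $x$. Its acceptance probability given $X=x$ thus lies between $p(x)^N-8^{-N}$ and $p(x)^N$.

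The test chooses its queries adaptively, but it is still $J\epsilon$-Pufferfish private. To see this, fix its internal randomness and a sequence of at most $J$ queries. For every $x$, the probability that the test asks exactly this sequence and accepts is the probability of one fixed set of outputs under the nonadaptive release of the sequence. Apply composability to this set, sum over sequences, and average over the internal randomness. Averaging also over the alternative state $b\sim\pi$, we get
\[
\E[p(X)^N\mid X_i=a]-8^{-N}\le e^{J\epsilon}\,\E[p(X)^N].
\]
Deleting $\gamma_r$ from $p$ changes $p^N$ by at most $N|\gamma_r|$. By Lemma~\ref{lem:average}, the effect on both expectations vanishes as $R\to\infty$. With $W=(1+\omega H)^N\ge1$, we conclude that
\[
\tfrac12\E[W\mid X_0=a]\le\E[W\mid X_0=a]-4^{-N}\le e^{J\epsilon}\,\E W .
\]

Let $w=(1+\omega n)^N\ge1/\delta$. Then $\E[W\mid X_0=a]\ge w\Pr(H=n\mid X_0=a)$. By convexity $W\le1+wH/n$, so $\E W\le1+w\delta\le2w\delta$. With~\eqref{eq:budget}, this gives
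$\Pr(H=n\mid X_0=a)\le4\delta e^{J\epsilon}\le4\delta^{5/6}$, which implies~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=K\epsilon$ and $m=\tau(B)$, and consider $j\le K$ releases. Their joint density at a fixed output is a positive function $\ell(x)$ whose logarithm is $\eta$-Lipschitz in Hamming distance, with $\eta=j\epsilon/(12m)$. Put $\kappa=6\eta m=j\epsilon/2\le B$.

Let $(Y_t)$ be a chain with matrix $Q\in\{P,P^*\}$. We claim that for every $L$ and every positive $\ell$ on $[k]^L$ with $\eta$-Lipschitz logarithm, the function $u(a)=\E[\ell(Y_0,\dots,Y_{L-1})\mid Y_0=a]$ satisfies $\max u\le e^\kappa\min u$. This is clear if $L\le m$. Otherwise, freezing the first $m$ arguments of $\ell$ shows that $u$ is within a factor $e^{\eta m}$ of $Q^mv$, where $\max v\le e^\kappa\min v$ by induction. Scale so that $1\le v\le e^\kappa$. Writing $Q^mv(a)=1+\int_1^{e^\kappa}Q^m(a,\{v>y\})\,dy$, and using $m\ge\tmix$ and~\eqref{eq:tau} respectively, we get
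\[
\frac{Q^mv(a)}{Q^mv(b)}\le\min\Big\{\frac{1+e^\kappa}2,\ \frac54+\frac{e^{\kappa-B}}4\Big\}\le e^{5\kappa/8}.
\]
For the last step, the first term is at most $e^{\kappa/2+\kappa^2/8}$, which suffices if $\kappa\le1$. The second is at most $3/2$, which suffices if $\kappa\ge1$. The claim follows because $2\eta m+5\kappa/8\le\kappa$.

Given $X_i=a$, the future and the past are independent chains with matrices $P$ and $P^*$. Changing their starting states from $a$ to $b$ one at a time changes the mean of $\ell$ by a factor of at most $e^{2\kappa}=e^{j\epsilon}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mqm}]
Let $t=\tinf$ and $Q\in\{P,P^*\}$. Then $Q^t(a,b)/\pi(b)\in[4/5,5/4]$, so $Q^t=\frac45\Pi+\frac15Q'$ for a stochastic matrix $Q'$ that preserves $\pi$. It follows that $Q^{jt}-\Pi=5^{1-j}(Q')^{j-1}(Q^t-\Pi)$, and hence $|Q^{jt}(a,b)/\pi(b)-1|\le5^{1-j}/4$. Take the quilt $\{X_{i-jt},X_{i+jt}\}$, omitting nodes outside $[T]$. Its nodes are independent given $X_i$, so its max-influence is at most $\epsilon/2$ for some $j\le C\log(1/\epsilon)$. Thus $\sigma_{\mathrm{MQM}}\le4j\tinf/\epsilon$. Now apply Theorem~\ref{thm:main}.
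\end{proof}

\subsection{Proofs for One Release}

Here the chain is reversible, and $\epsilon$ is small in terms of $P$. We call $Z=\sum_{t=1}^Th_t(X_t)$ \emph{additive} if $\pi(h_t)=0$ and $\|h_t\|_\infty=O_P(1)$. Its \emph{potentials} are $U_t=\sum_{l\ge0}P^lh_{t+l}$, where $h_t=0$ for $t>T$. Both $\|U_t\|_\infty$ and $|\E[Z\mid X_t]|$ are $O_P(1)$. For a counting query $F$, write
\[
f_t=\one_{A_t}-\pi(A_t),\qquad \bar F=F-\E F=\sum_tf_t(X_t),\qquad V=\Var F .
\]
Note that $\|f_t\|_1=2\|f_t\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:one}, upper bound]
Let $\sigma=C_2\trel/\epsilon$, where the absolute constant $C_2\ge1$ is chosen at the end. Let $s=\max\{1,\sqrt V/\sigma\}$. Lemma~\ref{lem:split} with $j=\lceil9\log s\rceil+3$ gives additive $G,D$ with $\bar F=G+D$ and
\begin{equation}\label{eq:split}
\|D\|_2\le\tfrac15s^{-9}\sqrt V\le s^{-8}\sigma,\qquad|\E[G\mid X_t]|\le C\,\trel(1+\log s).
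\end{equation}
By Lemma~\ref{lem:moment}, for small $\epsilon$ we have $\|\bar F\|_{24},\|G\|_{24}\le Cs\sigma$ and $\|D\|_{24}\le C\sigma$.

Let $q(y)$ be the probability density proportional to $(1+y^2/\sigma^2)^{-2}$. It satisfies
\[
\int|y|q(y)\,dy\le\sigma,\qquad|q'|\le\frac{2q}{\sigma},\qquad|q''|\le\frac{Cq}{\sigma^2},\qquad
\Big(1+\frac{|z|}\sigma\Big)^{-4}\le\frac{q(y-z)}{q(y)}\le\Big(1+\frac{|z|}\sigma\Big)^{4}.
\]
Obtain $\hat G,\hat D$ by adding independent noise of density $q$ to $G$ and $D$. Let $p(g,d)=\E[q(g-G)q(d-D)]$ be their joint density, and let $p_{t,a}$ be their density given $X_t=a$. Lemma~\ref{lem:expand} gives, uniformly,
\begin{equation}\label{eq:expand}
p_{t,a}=p-\E[G\mid X_t=a]\,\partial_gp-\E[D\mid X_t=a]\,\partial_dp+O_P(\sigma^{-3/2})\,p .
\end{equation}
We show that the $\partial_g$ term is small, and then remove the $\partial_d$ term by post-processing.

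\mypara{The first term.} Chebyshev's inequality gives $p(g,d)\ge cs^{-4}q(g)q(d)$. So given $(\hat G,\hat D)=(g,d)$, the law of $X$ has density at most $Cs^4(1+|G|/\sigma)^4(1+|D|/\sigma)^4$ with respect to the prior. By H\"older's inequality, $\E[\bar F^{16}\mid g,d]\le Cs^8(s\sigma)^{16}$. Thus $|\E[\bar F\mid g,d]|\le Cs^{3/2}\sigma$ for all $g,d$.

Multiply~\eqref{eq:expand} by $\pi(a)f_t(a)/p$ and sum over $t$ and $a$. The potentials of $\bar F$ satisfy $f_t=U_t-PU_{t+1}$, so Lemma~\ref{lem:moment} gives $\sum_t\|f_t\|_1\le8\sum_t\|U_t\|^2\le8\trel V$. We obtain
\[
\E[\bar F\mid g,d]=-\E[\bar FG]\,\frac{\partial_gp}p-\E[\bar FD]\,\frac{\partial_dp}p+O_P(V\sigma^{-3/2}).
\]
By~\eqref{eq:split}, $|\E[\bar FD]|\le s^{-9}V/5$, and so $\E[\bar FG]\ge4V/5$. Also $|\partial_dp|\le2p/\sigma$. If $s>1$, then $V=s^2\sigma^2$, and therefore
\[
|\partial_gp|\le\big(Cs^{-1/2}/\sigma+O_P(\sigma^{-3/2})\big)\,p .
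\]
If $s=1$, the same bound follows from $|\partial_gp|\le2p/\sigma$. Now use~\eqref{eq:split} on the first summand, and $|\E[G\mid X_t]|=O_P(1)$ on the second:
\begin{equation}\label{eq:first}
\big|\E[G\mid X_t=a]\,\partial_gp\big|\le\big(C\trel/\sigma+O_P(\sigma^{-3/2})\big)\,p .
\end{equation}

\mypara{The mechanism.} Given only $\hat G=g$, the law of $X$ has density at most $Cs^4(1+|G|/\sigma)^4$ with respect to the prior, by the same argument. By Cauchy--Schwarz and~\eqref{eq:split}, $\E[|\hat D|\mid g]\le\sigma+Cs^8\|D\|_2\le C\sigma$ for every $g$. So Lemma~\ref{lem:cancel} applies to the conditional density of $\hat D$ given $\hat G=g$, with an absolute constant $b$. Use the resulting kernel, for $g=\hat G$, to move $\hat D$ to a point $D'$, and release
\[
M_F(X)=\E F+\hat G+D'.
\]
On every trajectory, the expected error is at most $2\sigma+64b^2\sigma\le C\sigma$.

\mypara{Privacy.} Fix a set $O$, and let $\chi(g,d)$ be the probability that the output lies in $O$ given $(\hat G,\hat D)=(g,d)$. By Lemma~\ref{lem:cancel}, the integral of $\chi\,\partial_dp$ over $d$ is zero for every $g$. Integrating~\eqref{eq:expand} against $\chi$ and using~\eqref{eq:first} gives
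\[
\big|\Pr(M_F\in O\mid X_t=a)-\Pr(M_F\in O)\big|\le\big(C\trel/\sigma+O_P(\sigma^{-3/2})\big)\Pr(M_F\in O).
\]
Here $C$ does not depend on $C_2$. Take $C_2=8C$. For small $\epsilon$, the factor on the right is at most $\epsilon/4$, and $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}, lower bound]
Cheeger's inequality~\cite{LP17} says that a reversible matrix $Q$ with second largest eigenvalue $\lambda_2$ has a set $A$ with $0<\pi(A)\le1/2$ and $\langle\one_A,Q\one_{A^c}\rangle\le\sqrt{2(1-\lambda_2)}\,\pi(A)$. Apply it to $P^m$ with $m=2\lfloor\trel/64\rfloor$, for which $1-\lambda_2=1-\lambda^m\le1/32$. (If $m=0$, any such $A$ will do.) With $f=\one_A-\pi(A)$, we get
\[
\langle f,P^mf\rangle\ge\|f\|^2-\pi(A)/4\ge\|f\|^2/2 .
\]
The numbers $\langle f,P^{2l}f\rangle$ are nonnegative and nonincreasing in $l$. So for $n>m$, the query $F=\sum_{l=1}^n\one[X_{2l}\in A]$ has variance
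\[
V\ge n(m/2+1)\|f\|^2/2\ge n\,\trel\|f\|^2/128 .
\]

Let $M$ be an $\epsilon$-Pufferfish answer to $F$ with error $\alpha$. The posterior of each $X_t$ is within a factor $e^\epsilon$ of $\pi$, so
\[
|\E[\bar F\mid M]|\le n(e^\epsilon-1)\|f\|_1\le4\epsilon n\|f\|^2\le512\,\epsilon V/\trel .
\]
Also $\E|F-\E[F\mid M]|\le2\alpha$. When $V$ is large in terms of $P$, Lemma~\ref{lem:moment} and H\"older's inequality give $\E|\bar F|\ge\|\bar F\|_2^3/\|\bar F\|_4^2\ge c_0\sqrt V$, with $c_0$ absolute. Hence
\[
2\alpha\ge c_0\sqrt V-512\,\epsilon V/\trel .
\]
As $n$ grows, $\sqrt V$ tends to infinity in steps of size at most $1$. For small $\epsilon$, we can therefore choose $n>m$ with $\sqrt V\in[v/2,v]$, where $v=c_0\trel/(1024\epsilon)$. Then $\alpha\ge c_0v/8$.
\end{proof}

\subsection{Other Lemmas}

The first three lemmas are used in the lower bounds for $K\ge2$ and do not need reversibility.

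\begin{lemma}\label{lem:average}
If $|\beta(S,x)|\le L$ for all $S$ and all $x$ of positive probability, then some $r\in[R]$ satisfies $\E[|\beta_r(X)|\mid X_i=a]\le2L/\sqrt{R\pi_{\min}}$ for all $i$ and $a$.
\end{lemma}
\begin{proof}
The functions $S\mapsto2\cdot\one[r\in S]-1$ are orthonormal under the uniform measure, and $\beta_r(x)/2$ is the inner product of $\beta(\cdot,x)$ with the $r$-th one. Bessel's inequality gives $\sum_r\beta_r(x)^2\le4L^2$, so $\E\beta_r(X)^2\le4L^2/R$ for some $r$. Conditioning on $X_i=a$ multiplies this by at most $1/\pi_{\min}$.
\end{proof}

\begin{lemma}\label{lem:coin}
There are an absolute integer $C_0\ge1$ and a randomized procedure with the following property. Given independent samples of any complex random variable $Y$ with $|Y|=1$ whose mean $y$ satisfies $|y-1|\le1/2$, it outputs heads with probability $(1+\Arg y)/2$. The number $L$ of samples that it uses satisfies $\E\,2^{L/C_0}\le2$.
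\end{lemma}
\begin{proof}
We use the following result~\cite[Theorem~2 and Proposition~21]{NP05}. Let $I\subset(0,1)$ be a closed interval and let $\phi:I\to(0,1)$ be real analytic. Then tosses of a coin with unknown heads probability $u\in I$ can be used to simulate exactly a coin with heads probability $\phi(u)$. The number of tosses has exponential tails, uniformly in $u\in I$.

One sample of $Y$ gives a coin with probability $u=(2+\operatorname{Re}y)/4\in[5/8,3/4]$. Using $\phi(u)=1/(16u-8)$, simulate a coin with probability $1/(4\operatorname{Re}y)$. If it shows heads, use a new sample to toss a coin with probability $(1+\operatorname{Im}y)/2$. Otherwise toss a fair coin. This last toss is heads with probability
\[
v=\tfrac12+\tfrac18\tan(\Arg y)\in[3/8,5/8].
\]
Apply the result again, to these $v$-coins, with $\phi(v)=(1+\arctan(8v-4))/2$. This gives the required probability.

The costs of successive $v$-coins are independent and have uniformly exponential tails, and the number of $v$-coins used also has uniformly exponential tails. If $L>l$, then either more than $cl$ of them are used, or the first $\lfloor cl\rfloor$ cost more than $l$. For small $c$, both events have probability exponentially small in $l$. So $\E e^{c'L}\le C$ for absolute constants, and Jensen's inequality gives $C_0$.
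\end{proof}

\begin{lemma}\label{lem:confine}
Let $n\ge1$ and $10\le B\le\infty$. Suppose that for both $Q\in\{P,P^*\}$, every positive $\delta\ge e^{-6B}$ and all sets $A_1,\dots,A_n$ with $\pi(A_t)\le\delta$, a $Q$-chain $(Y_t)$ with any starting state $Y_0$ satisfies
$\Pr(Y_1\in A_1,\dots,Y_n\in A_n)\le8\sqrt\delta$.
Then $\tau(B)\le6n+19\tmix$.
\end{lemma}
\begin{proof}
Let $\delta_0=e^{-6B}$. Fix $Q$ and a nonempty set $A$, and put $\delta=\max\{\pi(A),\delta_0\}$. The numbers $p_t=\max_yQ^t(y,A)$ are nonincreasing. Fix $t$, let $p=p_{t+n}$, and start the chain at a state that attains this maximum. With $h_u=Q^{t+n-u}(\cdot,A)$, the process $h_u(Y_u)$, $0\le u\le n$, is a martingale that starts at $p$ and is bounded by $p_t$. By Markov's inequality, the sets $A_u=\{h_u>p/2\}$ have measure at most $2\delta/p$. Stopping the martingale when $Y_u$ first lies outside $A_u$ gives
\[
p\le\frac p2+8p_t\sqrt{2\delta/p},\qquad\text{that is,}\qquad\frac{p_{t+n}}\delta\le8\Big(\frac{p_t}\delta\Big)^{2/3}.
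\]
Three applications, starting from $p_0=1$, give $p_{3n}/\delta\le8^{19/9}\delta^{-8/27}\le81\delta^{-1/3}$. So for all $a$ and $A$,
\begin{equation}\label{eq:weak}
Q^{3n}(a,A)\le81\max\{\pi(A),\delta_0\}^{2/3}.
\end{equation}

Let $g$ be any of the densities $g_a=P^{3n}(a,\cdot)/\pi$ and $g^*_b=(P^*)^{3n}(b,\cdot)/\pi$, and let $v_0=81\delta_0^{-1/3}\in(0,\infty]$. Taking $A=\{g>v\}$ in~\eqref{eq:weak} shows that $\pi(g>v)\le(81/v)^3$ for $v\le v_0$. Split $g=g'+g''$, where $g''=g\one[g>v_0]$. Integrating the tail bound, and applying~\eqref{eq:weak} to $\{g>v_0\}$, we get
\[
\|g'\|^2\le3\cdot81^2\le141^2,\qquad\|g''\|_1\le\mu^2,\qquad\text{where }\mu=9e^{-2B}\le1 .
\]
Now fix any $A$. The function $h=P^{3n}\one_A=\sum_{b\in A}\pi(b)g_b^*$ splits accordingly into nonnegative parts $h'+h''$, with $\|h'\|\le141\pi(A)$ and $\|h''\|_1\le\mu^2$. Since $h''\le h\le1$, we also have $\|h''\|\le\mu$.

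Let $m=19\tmix$. The operator $P^m-\Pi$ and its adjoint both have norm at most $2^{-18}$ on $L_\infty$. By interpolation, the same bound holds on $L_2(\pi)$. Write
\[
P^{6n+m}(a,A)=\langle g_a',P^mh'\rangle+\langle g_a',P^mh''\rangle+\langle g_a'',P^mh\rangle .
\]
The first term is within $2^{-18}141^2\pi(A)\le\pi(A)/9$ of $\pi(g_a')\pi(h')$, which lies in $[\pi(A)-2\mu^2,\pi(A)]$. The other two terms lie in $[0,141\mu]$ and $[0,\mu^2]$. Hence $|P^{6n+m}(a,A)-\pi(A)|\le\pi(A)/9+142\mu$ for all $a$, and so
\[
P^{6n+m}(a,A)\le\tfrac54P^{6n+m}(b,A)+\tfrac94\cdot142\mu .
\]
For $B\ge10$, the last term is at most $e^{-B}/4$. The same argument applies to $P^*$.
\end{proof}

The remaining lemmas are used for one release, and assume that the chain is reversible.

\begin{lemma}\label{lem:moment}
An additive $Z$ with potentials $U_t$ satisfies $\sum_{t=1}^T\|U_t\|^2\le\trel\Var Z$ and $\|Z\|_{24}\le C\|Z\|_2+O_P(1)$.
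\end{lemma}
\begin{proof}
We use the standard decomposition $Z=\sum_t\xi_t$ into martingale differences, where $\xi_1=U_1(X_1)$ and $\xi_t=U_t(X_t)-PU_t(X_{t-1})$. We have $\E\xi_t^2\ge\|U_t\|^2-\|PU_t\|^2\ge\|U_t\|^2/\trel$, which gives the first claim.

Put $c_t=2\|U_t\|_\infty=O_P(1)$, so that $|\xi_t|\le c_t$. By the first claim, $\sum_tc_t^4=O_P(\Var Z)$. Let $\rho=(1+\lambda)/2$. Revealing $X_i$ after $X_1,\dots,X_{i-1}$ changes the conditional mean of $\sum_t\xi_t^2$ by $O_P(\sum_{t\ge i}\rho^{t-i}c_t^2)$. By Young's inequality, the squares of these bounds sum to $O_P(\Var Z)$. Azuma's inequality therefore gives $\|\sum_t\xi_t^2\|_{12}\le\Var Z+O_P(\|Z\|_2)$. The second claim follows from Burkholder's inequality $\|Z\|_{24}^2\le C\|\sum_t\xi_t^2\|_{12}$~\cite{B73}.
\end{proof}

\begin{lemma}\label{lem:split}
Let $m=\lceil\trel\rceil$. For every counting query $F$ and integer $j\ge1$, we can write $\bar F=G+D$, where $G$ and $D$ are additive uniformly in $j$, $\|D\|_2\le4e^{-j}\sqrt V$, and $|\E[G\mid X_t]|\le(4j+5)m$ for all $t$.
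\end{lemma}
\begin{proof}
The potentials of $\bar F$ satisfy $\|U_t\|\le m$ and $|U_t-P^lU_{t+l}|\le l$. Let $\Gamma_t^u=\operatorname{sign}(U_t)(|U_t|-u)_+$ be the excess of $U_t$ over level $u$. Since $\pi(|\Gamma_t^u|)\le m$, we have
\[
|U_t|\le m+u+P^m|\Gamma^u_{t+m}|\le u+2m+(P^m-\Pi)|\Gamma^u_{t+m}| .
\]
Thus $\|\Gamma_t^{u+2m}\|\le\lambda^m\|\Gamma^u_{t+m}\|\le e^{-1}\|\Gamma^u_{t+m}\|$. Let $\Gamma_t$ be $\Gamma_t^{2jm}$ minus its mean. Iterating from $\Gamma_t^0=U_t$ and using Lemma~\ref{lem:moment} gives
\[
\sum_t\|\Gamma_t\|^2\le e^{-2j}\trel V,\qquad|U_t-\Gamma_t|\le(2j+1)m .
\]
Now smooth in time, by putting
\[
W_t=\frac1m\sum_{l=0}^{m-1}P^l\Gamma_{t+l},\qquad w_t=W_t-PW_{t+1}=\frac{\Gamma_t-P^m\Gamma_{t+m}}m .
\]
Then $|U_t-W_t|\le(2j+2)m$ and $\sum_t\|w_t\|^2\le4e^{-2j}V/\trel$. Let $\psi_t$ be the mean-zero solution of $(I-P^2)\psi_t=w_t$, and define
\[
D^+=w_T(X_T)+\sum_{t<T}\big(\psi_t(X_t)-P\psi_t(X_{t+1})\big).
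\]
This is additive uniformly in $j$, because $|\Gamma_t^u|\le|U_t|$. The $t$-th summand has mean $w_t(X_t)$ given $X_t$. By reversibility, it has mean zero given $X_{t+1},\dots,X_T$. It follows that $\E[D^+\mid X_i]=\sum_{t\ge i}P^{t-i}w_t(X_i)=W_i(X_i)$, and that
\[
\Var D^+=\|w_T\|^2+\sum_{t<T}\langle\psi_t,w_t\rangle\le\trel\sum_t\|w_t\|^2\le4e^{-2j}V .
\]
The same construction in reversed time gives $U_t^-$, $W_t^-$ and $D^-$. Set $D=D^++D^-$ and $G=\bar F-D$. Then $\E[G\mid X_t]=(U_t-W_t+U_t^--W_t^--f_t)(X_t)$, and both bounds follow.
\end{proof}

\begin{lemma}\label{lem:expand}
For additive $G,D$, and for $\sigma$ large in terms of $P$, the expansion~\eqref{eq:expand} holds uniformly in $T,t,a,g,d$.
\end{lemma}
\begin{proof}
Let $n=\lceil\sigma^{1/4}\rceil$. Split $Z=(G,D)$ as $Z_{\mathrm{in}}+Z_{\mathrm{out}}$, where $Z_{\mathrm{in}}$ collects the terms at times $u$ with $|u-t|<2n$. Then $|Z_{\mathrm{in}}|=O_P(n)$. Let $\Psi_0$ and $\Psi_1$ be the value and the gradient of $q\otimes q$ at the point $(g,d)-Z_{\mathrm{out}}$. The bounds on $q'$ and $q''$ give $|\Psi_1|\le C\Psi_0$ and
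\[
q(g-G)q(d-D)=\Psi_0-Z_{\mathrm{in}}\cdot\Psi_1+O_P(n^2/\sigma^2)\Psi_0,\qquad
\E\Psi_0\le Cp,\qquad\E\Psi_1=\nabla p+O_P(n/\sigma^2)\,p .
\]

For $l\ge n$ we have $P^l(a,b)/\pi(b)=1+O_P(\lambda^n)$. By the Markov property, the states in an interval and the states at distance at least $n$ from it therefore have a joint law within a factor $1+O_P(\lambda^n)$ of the product law. In particular, $\E[\Psi_0\mid X_t=a]=\E\Psi_0+O_P(\lambda^n)p$. Moreover, each term $h(X_u)$ of $Z_{\mathrm{in}}$ satisfies
\[
\E[h(X_u)\cdot\Psi_1\mid X_t=a]-\E[h(X_u)\cdot\Psi_1]=\E[h(X_u)\mid X_t=a]\cdot\E\Psi_1+O_P(\lambda^n)\,p .
\]
If $|u-t|\le n$, this follows by using the interval $[t-n,t+n]$ and $\pi(h)=0$. If $|u-t|>n$, the interval $\{t\}$ shows that both sides are $O_P(\lambda^n)p$. Summing over $u$ gives
\[
p_{t,a}-p=-\E[Z_{\mathrm{in}}\mid X_t=a]\cdot\E\Psi_1+O_P(n^2/\sigma^2+n\lambda^n)\,p .
\]
Finally, $\E[Z_{\mathrm{in}}\mid X_t]=\E[Z\mid X_t]+O_P(\lambda^n)=O_P(1)$, and $n^2/\sigma^2+n\lambda^n=O_P(\sigma^{-3/2})$.
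\end{proof}

\begin{lemma}\label{lem:cancel}
Let $\phi$ be a continuously differentiable probability density on $\mathbb{R}$ with $|\phi'|\le2\phi/\sigma$ and $\int|y|\phi(y)\,dy\le b\sigma$. There is a Markov kernel that maps the signed measure $\phi'(y)\,dy$ to zero and moves every point by at most $64b^2\sigma$ in expectation.
\end{lemma}
\begin{proof}
Let $\xi^+$ and $\xi^-$ be the positive and negative parts of $\phi'$. They have equal integrals, which are at least $\sup\phi$. At least half of the mass of $\phi$ lies in $[-2b\sigma,2b\sigma]$, so $\sup\phi\ge1/(8b\sigma)$. Also $\int|y|\,|\phi'(y)|\,dy\le2b$. Let $L=32b^2\sigma$ and $I=[-L,L]$. Each of $\xi^\pm$ has mass at most $2b/L=1/(16b\sigma)$ outside $I$, and hence has mass $m^\pm\ge1/(16b\sigma)$ inside $I$.

The kernel leaves points outside $I$ in place. It sends a point $y\in I$ with $\phi'(y)>0$ to a draw from the subprobability density $\xi^-\one_{I^c}/m^+$, and to $0$ with the remaining probability. It treats the other points of $I$ in the same way, using $\xi^+\one_{I^c}/m^-$.

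Outside $I$, the image of $\phi'(y)\,dy$ has density $\phi'+\xi^--\xi^+=0$. Inside $I$, the image is an atom at $0$, which vanishes because the total mass is zero. A point of $I$ moves by at most $L+2b/m^\pm\le2L$ in expectation.
\end{proof}

\end{document}
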